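# Optimality conditions under relaxed quasiconvexity assumptions: the exact interiority condition and lexicographic multipliers of optimal length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimization over a convex set, and under finitely many inequalities, in a real normed space when the relevant sublevel sets are convex only at the reference point. Two necessary conditions of Khanh, Quyen and Yao are sharpened. For a given convex constraint set, their star subdifferential rule holds for all such objectives exactly when the cone of feasible directions spans a closed subspace of finite codimension and has interior points in it. For closed sets in Banach spaces, lower semicontinuous objectives already force this condition. For inequality constraints we keep an interiority condition but require regularity only along a closed subspace of finite codimension. We obtain a Kuhn–Tucker rule with lexicographic multipliers and find their exact worst-case length. In dimension $d$ no regularity is needed and length $1+d(d-1)/2$ suffices. The rule characterizes solutions when the strict sublevel set is open. In dimension $d$, a variant of length at most $d(d+1)/2$ does so without openness. Both bounds are attained.

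*Key words:* Optimality conditions; Convex sublevel sets; Star subdifferentials; Adjusted subdifferentials; Lexicographic multipliers; Facial reduction

## 1 Introduction

Multiplier rules for quasiconvex problems are naturally written with normal cones to sublevel sets, because these cones require no differentiability. Such rules were given by Penot [17] and by Linh and Penot [12]. Khanh, Quyen and Yao [10] noticed that convexity is needed only for the sublevel sets at the point $\bar x$ being tested. Their main result [10, Theorem 3.1] concerns a minimizer $\bar x$ of $f$ on a convex set $C$ which is not an unconstrained local minimizer. It asserts that
$$\partial^{\circledast}f(\bar x)\cap(-N(C,\bar x))\neq\{0\},\tag{1}$$
provided that the strict sublevel set or $C$ has interior points, or that the space is finite dimensional. From it they derive a Kuhn–Tucker rule under a Slater or an Attouch–Brézis [1] regularity condition [10, Theorem 4.1].

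Both kinds of hypotheses have been examined elsewhere. For two closed convex sets in a Banach space, interiority can be weakened to sequential normal compactness [15, Theorem 2.5]. That property follows from the compactly epi-Lipschitzian one, which for a closed convex set means nonempty interior in a closed affine hull of finite codimension [4]. The two properties differ in some nonseparable spaces [8]. A converse to the classical separation theorem in Hilbert spaces is given in [7]. These results are about closed sets, whereas the strict sublevel set in (1) is not closed.

As for regularity, Suzuki [20, 21] studied constraint qualifications and Kuhn–Tucker rules for the Greenberg–Pierskalla subdifferential. Caro, Correa and Hantoute [6] avoid Slater-type conditions by using closed convex hulls of approximate normal sets. Conditions that involve neither a qualification nor a limit go back to [3] and to the facial reduction of Borwein and Wolkowicz [5, 16]. Lexicographic separation [9, 14], brought to quasiconvex analysis by Martínez-Legaz [13], serves the same purpose; Scott [19] explains how the two are related. These methods replace a multiplier by a finite string of functionals. For $m$ constraints in dimension $d$, applying them in the product space gives strings of length at most $1+(m-1)d$. We know of no earlier determination of the length that is really needed.

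We treat both questions. First, we find the exact condition on $C$ under which (1) holds for every objective whose strict sublevel set is nonempty and convex and remains convex when $\bar x$ is added. We also find the exact condition on such an objective under which (1) holds for every convex $C$. Sufficiency is elementary and close to [4]; the contribution is the converse. It shows in particular that sequential normal compactness is not enough in this setting, even for a closed $C$ and a lower semicontinuous (l.s.c.) $f$.

Second, we require regularity of the $m$ active constraints only along a closed subspace of finite codimension $q$. Put
$$\sigma(q,p):=\sum_{j=0}^{\min\{p,q\}-1}(q-j),$$
the largest sum of at most $p$ distinct integers from $\{1,\dots,q\}$. Under the interiority condition of the first part, we prove a Kuhn–Tucker rule with strings of length at most $1+\sigma(q,m-1)$. The case $q=0$ is the rule of [10, Theorem 4.1]. In dimension $d$, regularity and interiority are unnecessary and the bound is $1+\sigma(d-1,m-1)$. The bounds are attained by problems with a linear objective and smooth convex constraints. Thus the worst-case length is bounded independently of $m$, but grows quadratically with $d$.

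Section 2 fixes the notation and proves the lemmas on cones and strings. Section 3 deals with the set-constrained problem, and Section 4 with inequality constraints.

## 2 Preliminaries

Throughout, $X$ is a real normed space and functions take values in $\mathbb R\cup\{+\infty\}$. Convex cones contain the origin. For $S\subseteq X$ and any $\bar x\in X$, in $S$ or not, let
$$N(S,\bar x):=\{u\in X^*:\langle u,x-\bar x\rangle\le0\ \text{ for all }x\in S\}.$$
For $f$ finite at $\bar x$, let $L_f(\bar x):=\{f\le f(\bar x)\}$ and $L_f^<(\bar x):=\{f<f(\bar x)\}$. When the latter set is nonempty, the adjusted sublevel set [2] is
$$L_f^a(\bar x):=\{x\in L_f(\bar x):\operatorname{dist}(x,L_f^<(\bar x))\le\operatorname{dist}(\bar x,L_f^<(\bar x))\}.$$
The normal cones at $\bar x$ to these three sets are denoted by $\partial^\nu f(\bar x)$, $\partial^{\circledast}f(\bar x)$ and $\partial^af(\bar x)$. Our hypothesis on the objective is

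**(H)** $L_f^<(\bar x)$ is nonempty and convex, and $L_f^<(\bar x)\cup\{\bar x\}$ is convex.

Remark 3.2 compares it with the hypothesis of [10]. Under (H), $\bar x\in\operatorname{cl}L_f^<(\bar x)$, so $\bar x$ is not a local minimizer of $f$ on $X$. Moreover $L_f^<(\bar x)\subseteq L_f^a(\bar x)\subseteq\operatorname{cl}L_f^<(\bar x)$, whence
$$\partial^af(\bar x)=\partial^{\circledast}f(\bar x).$$
All statements below about $\partial^{\circledast}f(\bar x)$ therefore apply to $\partial^af(\bar x)$, with no semicontinuity assumption.

Put $K_f:=\mathbb R_+(L_f^<(\bar x)-\bar x)$, and $K_C:=\mathbb R_+(C-\bar x)$ for a convex set $C\ni\bar x$. Under (H) these are convex cones and $K_f\cap(-K_f)=\{0\}$. Looking at short segments issuing from $\bar x$, we see that
$$\bar x\text{ minimizes }f\text{ on }C\iff K_f\cap K_C=\{0\}.\tag{2}$$

Call a convex cone $K$ *almost solid* if the subspace $K-K$ is closed and of finite codimension, and $K$ has nonempty interior in it. Case 1 of the next proof adapts the classical cone of vectors whose last nonzero coordinate is positive; see [11].

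**Lemma 2.1** *Let $K\subseteq X$ be a convex cone.*

(i) *If $K$ is almost solid, the only dense convex cone containing $K$ is $X$.*

(ii) *If $K$ is not almost solid, there is a nonempty convex set $G$, stable under multiplication by positive scalars, such that $G\cap K=\emptyset$ and $K-G$ is dense. If moreover $X$ is complete and $K$ is an $F_\sigma$ set, then $G$ can be chosen to be an $F_\sigma$ set.*

**Proof.** (i) Let $Q\supseteq K$ be a dense convex cone. Its image spans the finite dimensional space $X/(K-K)$. Choose $w_1,\dots,w_k\in Q$ whose images form a basis. Then $K+\sum_j\mathbb R_+w_j\subseteq Q$ has interior points. A dense convex set with interior points is the whole space.

(ii) We distinguish three cases.

*Case 1: $K+E$ is not dense for any finite dimensional subspace $E$.* Take a family $(y_\alpha)_{\alpha<\kappa}$ of unit vectors, of least cardinality $\kappa$, such that $K+\operatorname{span}\{y_\alpha\}$ is dense. Then $\kappa$ is infinite. Put
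$$Y_\alpha:=\operatorname{span}\{y_\beta:\beta<\alpha\},\qquad \Gamma:=\{\alpha:\mathbb Ry_\alpha\not\subseteq\operatorname{cl}(K+Y_\alpha)\},$$
and $Y:=\operatorname{span}\{y_\alpha:\alpha\in\Gamma\}$. By transfinite induction, the cone $\operatorname{cl}(K+Y)$ contains every line $\mathbb Ry_\alpha$. So $K+Y$ is dense. Hence $|\Gamma|=\kappa$, and $\Gamma$ has no largest element. After changing signs, $y_\alpha\notin\operatorname{cl}(K+Y_\alpha)$ for $\alpha\in\Gamma$. In particular $\delta_\alpha:=\operatorname{dist}(y_\alpha,Y_\alpha)>0$ for these $\alpha$.

Let $G$ consist of the sums
$$t_1y_{\alpha_1}+\dots+t_py_{\alpha_p},\qquad p\ge1,\quad \alpha_1<\dots<\alpha_p\text{ in }\Gamma,\quad t_p>0.$$
This set is convex and stable under positive scalars. It misses $K$, because $y_{\alpha_p}\notin K+Y_{\alpha_p}$. It is dense in $Y$, because $\Gamma$ has no largest element. Thus $K-G$ is dense.

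Let $G_{p,k}$ consist of the sums with exactly $p$ terms for which $1/k\le|t_j|\le k$ and $\delta_{\alpha_j}\ge1/k$ for all $j$. These countably many sets cover $G$. Two such sums with different last indices are at distance at least $k^{-2}$, whatever the signs of their coefficients. So a convergent sequence in $G_{p,k}$ has a subsequence with constant last index and convergent last coefficient. Subtract the last terms and repeat. This gives a subsequence in which all indices are constant and all coefficients converge. Therefore $G_{p,k}$ is closed, and $G$ is an $F_\sigma$ set.

*Case 2: $K+E$ is dense and different from $X$ for some finite dimensional $E$.* Take $y\notin K+E$. The $\sigma$-compact set $G:=E+(0,\infty)y$ has the required properties.

*Case 3: $K+E=X$ for some finite dimensional $E$.* We claim that some discontinuous linear functional $\psi$ is nonnegative on $K$. Then the dense set $G:=\{\psi<0\}$ will do.

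Suppose that every linear functional nonnegative on $K$ is continuous. Then $V:=K-K$, which has finite codimension, is closed. We have $V=K+(E\cap V)$. Write a basis of $E\cap V$ as $v_j=a_j-a_j'$ with $a_j,a_j'\in K$, and put $e:=\sum_j(a_j+a_j')$. Since $e\pm v_j\in K$, each $x\in V$ satisfies $te\pm x\in K$ for large $t$. So $e$ is an algebraic interior point of $K$ in $V$.

Let $\Sigma$ be the set of linear functionals on $V$ that are nonnegative on $K$ and equal to $1$ at $e$. It is pointwise bounded. For a sequence $(\psi_j)$ in $\Sigma$ and $\lambda\in\ell_1$, the pointwise sum $\sum_j\lambda_j\psi_j$ is a difference of two functionals nonnegative on $K$, so it belongs to $V^*$. The resulting map $\ell_1\to V^*$ has closed graph, hence $\sup_j\|\psi_j\|<\infty$. Thus $\Sigma$ is bounded in norm, say by $c>0$.

If $x\in V$ and $e+x\notin K$, algebraic separation gives $\psi\in\Sigma$ with $\psi(e+x)\le0$, so $\|x\|\ge1/c$. Hence $e$ is interior to $K$ in $V$, and $K$ is almost solid. This contradiction proves the claim.

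Finally, Case 3 cannot occur if $X$ is complete and $K=\bigcup_jF_j$ with $F_j$ closed. Indeed, by Baire's theorem one of the closed sets $F_j+\{x\in E:\|x\|\le k\}$ would have interior points. The functional $\psi$ is bounded below on that set, so it would be continuous. □

A *string* of length $r\ge0$ is an element $U=(u^1,\dots,u^r)$ of $(X^*)^r$. Strings of equal length are added termwise. We write $Ux:=(\langle u^k,x\rangle)_{k\le r}$. For $\xi\in\mathbb R^r$, let $\operatorname{sgn}\xi$ be the sign of the first nonzero coordinate, with $\operatorname{sgn}0=0$. A sum of vectors of nonpositive sign has nonpositive sign, and has negative sign if one summand does. Define
$$\partial_r^\nu f(\bar x):=\{U\in(X^*)^r:\operatorname{sgn}U(x-\bar x)\le0\ \text{ for all }x\in L_f(\bar x)\},$$
$$\partial_r^*f(\bar x):=\{U\in(X^*)^r:\operatorname{sgn}U(x-\bar x)<0\ \text{ for all }x\in L_f^<(\bar x)\}.$$
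For $r=1$ these are $\partial^\nu f(\bar x)$ and the Greenberg–Pierskalla subdifferential. The next lemma is a standard form of lexicographic separation [9, 14].

**Lemma 2.2** *Let $Q$ be a convex cone in a normed space, containing a closed subspace of finite codimension. There is a string $V$ of continuous functionals such that $Vz=0$ for $z\in Q\cap(-Q)$ and $\operatorname{sgn}Vz<0$ for every other $z\in Q$.*

**Proof.** Passing to the quotient, we may assume that the space is finite dimensional. If $Q$ is a subspace, take the empty string. Otherwise $0$ is not a relative interior point of $Q$, so some functional $v^1$ is nonpositive and not identically zero on $Q$. The cone $Q\cap\ker v^1$ has smaller dimension and the same lineality space. Continue by induction. □

We now show how to shorten strings with zero sum. Consider finitely many strings $B_i=(b_i^1,\dots,b_i^{\ell_i})$, each with linearly independent terms. A *state* is a vector of integers $p=(p_i)$ with $0\le p_i\le\ell_i$. Put
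$$N_i(p):=\operatorname{span}\{b_i^j:j\le p_i\},\qquad W(p):=\sum_iN_i(p).$$
An index $i$ is *unfinished* if $p_i<\ell_i$. Its *next term* is then $c_i(p):=b_i^{p_i+1}$. A set $J$ of unfinished indices, possibly empty, is *movable* at $p$ if
$$\sum_{i\in J}\lambda_ic_i(p)\in W(p)\quad\text{for some }\lambda_i>0.\tag{3}$$
Moving $J$ means adding $1$ to $p_i$ for each $i\in J$. A union of movable sets is movable. The *greedy sequence* starts at $p^0=0$, and $p^k$ is obtained from $p^{k-1}$ by moving the largest movable set $J_k$.

**Lemma 2.3** *Let $U_1,\dots,U_m$ be strings of equal length with zero sum, all of whose terms lie in a space of dimension $q$. There are strings $V_1,\dots,V_m$ of equal length $r\le\sigma(q,m-1)$, with zero sum, such that*
$$\operatorname{sgn}V_ix=\operatorname{sgn}U_ix\quad\text{for all }x\in X\text{ and all }i.$$

**Proof.** Obtain $B_i$ from $U_i$ by deleting each term that lies in the span of the preceding ones. This does not change the sign function.

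Let $p$ be a state with an unfinished index. Let $k$ be least such that $J:=\{i:u_i^k\notin N_i(p)\}$ is nonempty. For $i\in J$, the term $u_i^k$ is the first term of $U_i$ outside $N_i(p)$, so it equals $c_i(p)$. Since $\sum_iu_i^k=0$, the set $J$ is movable. Hence the greedy sequence finishes all indices after some number $r$ of nonempty moves.

By (3), the $k$th move provides functionals $v_1^k,\dots,v_m^k$ with zero sum such that
$$v_i^k\in\lambda_ic_i(p^{k-1})+N_i(p^{k-1})\quad(i\in J_k),\qquad v_i^k\in N_i(p^{k-1})\quad(i\notin J_k).$$
As the $\lambda_i$ are positive, $V_i:=(v_i^1,\dots,v_i^r)$ has the same sign function as $B_i$. It remains to bound $r$.

Put $W_k:=W(p^k)$. This space is spanned by $W_{k-1}$ and the terms $c_i(p^{k-1})$, $i\in J_k$, which satisfy the relation (3). Therefore
$$\dim W_k-\dim W_{k-1}\le|J_k|-1\qquad(1\le k\le r).\tag{4}$$
Next we show that, for $1\le k<r$,
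$$W_{k+1}=W_k\ \Longrightarrow\ J_{k+1}\subseteq J_k.\tag{5}$$
Suppose that $W_{k+1}=W_k$ and $j\in J_{k+1}\setminus J_k$. Then $c_j(p^{k-1})=c_j(p^k)\in W_k$. So there are real $\mu_i$ with
$$c_j(p^{k-1})+\sum_{i\in J_k}\mu_ic_i(p^{k-1})\in W_{k-1}.$$
Adding a large multiple of (3) makes all $\mu_i$ positive. Then $J_k\cup\{j\}$ is movable at $p^{k-1}$, contrary to the maximality of $J_k$.

Split $\{1,\dots,r\}$ into maximal intervals on which $W_k$ is constant. For each interval choose a *leader*: an index moved at its last step. By (5), the leader is moved at every step of the interval. Let $\mathcal L$ be the set of leaders. For $i\in\mathcal L$, let $k_i$ be the last step of the last interval led by $i$, and put $h_i:=\dim W_{k_i}$. The $h_i$ are distinct elements of $\{1,\dots,q\}$. Since the terms of $B_i$ are independent, $p_i^{k_i}\le h_i$. Consequently
$$\sum_{i\in\mathcal L}h_i\ \ge\ \sum_{i\in\mathcal L}p_i^{k_i}\ =\ \sum_{k=1}^r\big|\{i\in\mathcal L\cap J_k:k\le k_i\}\big|.\tag{6}$$
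Each summand on the right is at least $1$, because it counts the leader of the interval containing $k$. If $|\mathcal L|\le m-1$, this gives $r\le\sigma(q,m-1)$.

If $|\mathcal L|=m$, choose $j$ with $k_j$ least. For $k\le k_j$ the summand in (6) equals $|J_k|$. By (4), the right side of (6) is at least
$$r+\sum_{k\le k_j}(|J_k|-1)\ge r+h_j.$$
Hence $r\le\sum_{i\ne j}h_i\le\sigma(q,m-1)$. □

For the lower bounds we need to know that the greedy sequence cannot be overtaken.

**Lemma 2.4** *Let the $B_i$ be finitely many strings, each with independent terms, and let $(p^k)$ be their greedy sequence. Let the $U_i$ be strings of length $r$ with zero sum such that $\operatorname{sgn}U_ix\le0$ whenever $\operatorname{sgn}B_ix\le0$. Then all terms of $U_i$ lie in $N_i(p^r)$.*

**Proof.** Starting with $\pi^0=0$, we construct states $\pi^k\le p^k$ such that the first $k$ terms of $U_i$ span $N_i(\pi^k)$. Given $\pi^k$ with $k<r$, let $Z_i$ be the common kernel of the elements of $N_i(\pi^k)$.

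If $i$ is finished at $\pi^k$, then $u_i^{k+1}\le0$ on $Z_i$, so $u_i^{k+1}\in N_i(\pi^k)$. Otherwise $u_i^{k+1}\le0$ on the nonempty open half-space $\{x\in Z_i:\langle c_i(\pi^k),x\rangle<0\}$ of $Z_i$. Then $u_i^{k+1}\in\lambda_ic_i(\pi^k)+N_i(\pi^k)$ for some $\lambda_i\ge0$.

Since $\sum_iu_i^{k+1}=0$, the set $J$ of unfinished indices with $\lambda_i>0$ is movable at $\pi^k$. Moving it defines $\pi^{k+1}$. For $i\in J$ with $\pi_i^k<p_i^k$ we have $c_i(\pi^k)\in W(p^k)$. So $\{i\in J:\pi_i^k=p_i^k\}$ is movable at $p^k$, and $\pi^{k+1}\le p^{k+1}$. □

## 3 Optimality conditions for set-constrained problems

Let $C\subseteq X$ be convex, let $\bar x\in C$, and consider the problem
$$\text{minimize }f(x)\text{ subject to }x\in C.\tag{7}$$

**Theorem 3.1** *Let* (H) *hold and let $\bar x$ solve* (7)*. Assume that $K_f-K_C$ contains an almost solid convex cone, as it does when $K_f$ or $K_C$ is almost solid. Then* (1) *holds.*

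**Proof.** Put $Q:=K_f-K_C$ and take $a\in K_f\setminus\{0\}$. If $-a=k-c$ with $k\in K_f$ and $c\in K_C$, then $c=k+a$ is a nonzero element of $K_f\cap K_C$, contrary to (2). So $Q\ne X$, and $Q$ is not dense by Lemma 2.1(i). Hence some nonzero $u\in X^*$ is nonpositive on $Q$. This $u$ lies in $\partial^{\circledast}f(\bar x)$ and in $-N(C,\bar x)$. □

Each of the three alternative assumptions of [10, Theorem 3.1] makes $K_f$ or $K_C$ almost solid.

**Remark 3.2** In [10] only $L_f^<(\bar x)\cup\{\bar x\}$ is required to be convex. Then (2) remains true, and the proof above works unless $K_f-K_C=X$. In view of (2), this equality forces $K_f$ and $K_C$ to be complementary subspaces. The exception does occur. In $\mathbb R^2$, let $f=-1$ on the first axis without the origin and $f=0$ elsewhere, and let $C$ be the second axis. Then (1) fails at the solution $0$. This is why (H) includes the convexity of $L_f^<(\bar x)$.

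The next theorem shows that almost solidity cannot be weakened, either as a condition on $C$ or as a condition on $f$.

**Theorem 3.3** (i) *If $K_C$ is not almost solid, there is a quasiconvex $f$ satisfying* (H) *such that $\bar x$ solves* (7) *and* (1) *fails.*

(ii) *If $X$ is complete, $C$ is closed and $K_C$ is not almost solid, there is a bounded l.s.c. $f$ satisfying* (H) *such that $\bar x$ solves* (7) *and* (1) *fails.*

(iii) *If $f$ satisfies* (H) *and $K_f$ is not almost solid, there is a convex $C\ni\bar x$ such that $\bar x$ solves* (7) *and* (1) *fails.*

**Proof.** (i) Take $G$ from Lemma 2.1(ii) with $K=K_C$. Let $f=-1$ on $\bar x+G$ and $f=0$ elsewhere. Then $f$ is quasiconvex, vanishes on $C$ and satisfies (H). An element of the intersection in (1) is nonnegative on the dense set $K_C-G$, so it is zero.

(ii) The cone $K_C=\bigcup_{k\ge1}k(C-\bar x)$ is an $F_\sigma$ set. So $G$ can be chosen with $\bar x+G=\bigcup_{k\ge1}F_k$, where the $F_k$ are closed. Let $f:=-\sum_k2^{-k}\mathbf 1_{F_k}$, where $\mathbf 1_F$ is the characteristic function of $F$. Then $f$ is bounded and l.s.c., vanishes on $C$, and has $L_f^<(\bar x)=\bar x+G$. Conclude as in (i).

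(iii) Take $G$ from Lemma 2.1(ii) with $K=K_f$, and put $C:=\bar x+(G\cup\{0\})$. By (2), $\bar x$ is a solution. An element of the intersection in (1) is nonpositive on the dense set $K_f-G$, so it is zero. □

**Corollary 3.4** *Let $C$ be a closed convex subset of a Banach space and let $\bar x\in C$. The following are equivalent:*

(a) *relation* (1) *holds for every l.s.c. $f$ satisfying* (H) *for which $\bar x$ solves* (7)*;*

(b) *the affine hull of $C$ is closed and of finite codimension, and $C$ has interior points in it.*

**Proof.** By Baire's theorem applied to $K_C=\bigcup_kk(C-\bar x)$, condition (b) is equivalent to $K_C$ being almost solid. Apply Theorems 3.1 and 3.3(ii). □

By [4], condition (b) says that $C$ is compactly epi-Lipschitzian. The following example shows that the weaker condition used in [15] for pairs of closed sets does not suffice here.

**Example 3.5** Let $X$ be the Banach space of bounded, countably supported real functions on an uncountable set, with the supremum norm. Let $C$ be its nonnegative cone and $\bar x=0$.

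A normal $u$ to $C$ at any of its points is nonpositive on $C$. So $|\langle u,\mathbf 1_S\rangle|$ increases with the countable set $S$ and has supremum $\|u\|$. Given a sequence $(u_k)$ of such normals, a single countable set $S$ therefore satisfies $\|u_k\|=|\langle u_k,\mathbf 1_S\rangle|$ for all $k$. Thus weak\* null sequences of normals are norm null, and $C$ is sequentially normally compact.

However, $C-C=X$ and $\operatorname{int}C=\emptyset$. By Corollary 3.4, (1) fails for some l.s.c. $f$ that satisfies (H) and is minimized on $C$ at $0$.

## 4 Optimality conditions for the mathematical programming problem

We turn to the problem
$$\text{minimize }f(x)\text{ subject to }g_1(x)\le0,\dots,g_n(x)\le0.\tag{8}$$
Let $\bar x$ be feasible, $I:=\{i:g_i(\bar x)=0\}$ and $m:=|I|\ge1$. **Throughout this section** we assume that (H) holds, that $L_{g_i}(\bar x)$ is convex for $i\in I$, and that $g_i$ is upper semicontinuous (u.s.c.) at $\bar x$ for $i\notin I$.

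Put $C:=\bigcap_{i\in I}L_{g_i}(\bar x)$ and $K_i:=\mathbb R_+(L_{g_i}(\bar x)-\bar x)$, so that $K_C=\bigcap_{i\in I}K_i$. The set $C$ contains the feasible set and coincides with it near $\bar x$. By (H), $\bar x$ solves (8) if and only if it minimizes $f$ on $C$.

Let $M$ be a closed subspace of $X$. We call the constraints *regular along $M$* if there is $\gamma>0$ such that, for every $z=(z_i)\in M^I$, some $y\in X$ satisfies
$$\|y\|\le\gamma\max_i\|z_i\|\quad\text{and}\quad y+z_i\in K_i\ \text{ for all }i\in I.\tag{9}$$
Every system is regular along $\{0\}$.

**Theorem 4.1** *Assume that*

(i) *the constraints are regular along a closed subspace $M$ of finite codimension $q$;*

(ii) *$K_f-K_C$ contains an almost solid convex cone (for instance, $f$ is u.s.c. at some point of $L_f^<(\bar x)$).*

*If $\bar x$ solves* (8)*, there are an integer $r$ with $1\le r\le1+\sigma(q,m-1)$, a nonzero $u_0\in\partial^{\circledast}f(\bar x)$ and strings $U_i\in\partial_r^\nu g_i(\bar x)$, $i\in I$, such that*
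$$(0,\dots,0,u_0)+\sum_{i\in I}U_i=0.\tag{10}$$
*If $\dim X=d<\infty$, then* (i) *and* (ii) *hold automatically, and one can take*
$$r\le1+\sigma(d-1,m-1)\le1+\tfrac12d(d-1).$$
*Conversely, if $L_f^<(\bar x)$ is open and* (10) *holds with such $u_0$ and $U_i$ for some $r$, then $\bar x$ solves* (8)*.*

**Proof.** Let $\bar x$ be a solution. Theorem 3.1 gives a nonzero $u_0\in\partial^{\circledast}f(\bar x)$ that is nonnegative on $K_C$. Give $X^I$ the maximum norm, let $\Delta$ be its diagonal, and put
$$Q:=\prod_{i\in I}K_i-\Delta,\qquad\Lambda:=Q\cap(-Q).$$
By (9), the subspace $\Lambda$ contains $M^I$ as well as $\Delta$.

Apply Lemma 2.2 to $Q$, and write the resulting string as $Vz=\sum_iV_iz_i$, where $V_i=(v_i^1,\dots,v_i^s)$. Since $V$ vanishes on $\Delta$ and $M^I$, we have $\sum_iV_i=0$ and $v_i^k\in M^\perp$. For $x\in K_i$, let $x^{(i)}\in Q$ have $i$th component $x$ and all other components zero. Then $\operatorname{sgn}V_ix\le0$, and $V_ix=0$ implies $x^{(i)}\in\Lambda$.

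To find the last terms of the strings, define
$$\varphi(z):=\inf\{\langle u_0,y\rangle:y+z_i\in K_i\text{ for all }i\in I\},\qquad z\in\Lambda.$$
Admissible vectors $y$ and $y'$ exist for $z$ and $-z$ respectively. They satisfy $y+y'\in K_C$, so $\langle u_0,y+y'\rangle\ge0$. Hence $\varphi$ is finite, and it is sublinear. By (9), $\varphi(z)\le\gamma\|u_0\|\|z\|$ on $M^I$. The space $\Lambda$ is the topological direct sum of $M^I$ and a finite dimensional subspace. So $\varphi$ is bounded above by a multiple of the norm on all of $\Lambda$.

By the Hahn–Banach theorem, there are $u_i\in X^*$, $i\in I$, with
$$\sum_i\langle u_i,z_i\rangle\le\varphi(z)\quad\text{for all }z\in\Lambda.$$
Taking $z=(-y,\dots,-y)$ gives $-\sum_i\langle u_i,y\rangle\le\langle u_0,y\rangle$ for every $y\in X$. Thus $u_0+\sum_iu_i=0$. If $x\in K_i$ and $V_ix=0$, then $\langle u_i,x\rangle\le\varphi(x^{(i)})\le0$. Therefore the strings $(V_i,u_i)$ belong to $\partial_{s+1}^\nu g_i(\bar x)$ and satisfy (10).

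Now apply Lemma 2.3 to the $V_i$, whose terms lie in the $q$-dimensional space $M^\perp$. It replaces them by strings of length at most $\sigma(q,m-1)$, with zero sum and the same sign functions. Appending the $u_i$ proves the first assertion.

Let $\dim X=d$. Then (i) holds with $M=\{0\}$, and every convex cone is almost solid. Before applying Lemma 2.3, we can arrange that $u_0$ is outside the span of the terms of the $V_i$. Indeed, suppose it is inside, and let $k$ be least with $u_0\in\operatorname{span}\{v_i^j:i\in I,\ j\le k\}$. Write
$$-u_0=\sum_i(\alpha_iv_i^k+w_i),\qquad w_i\in\operatorname{span}\{v_i^j:j<k\}.$$
Since $\sum_iv_i^k=0$, we may add a common constant to the $\alpha_i$ and make them nonnegative. The strings $(v_i^1,\dots,v_i^{k-1},\alpha_iv_i^k+w_i)$ then lie in $\partial_k^\nu g_i(\bar x)$ and satisfy (10), and $u_0$ is outside the span of their first $k-1$ terms. In either case, the terms to which Lemma 2.3 is applied span a space of dimension at most $d-1$. This proves the second assertion.

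Conversely, let (10) hold and let $x\in C$. The vector $\sum_iU_i(x-\bar x)$ has nonpositive sign, so $\langle u_0,x-\bar x\rangle\ge0$. If $L_f^<(\bar x)$ is open, then $\langle u_0,\cdot-\bar x\rangle<0$ on it, because $u_0\neq0$. So it does not meet $C$. □

**Corollary 4.2** *Let $M$ be a closed subspace of finite codimension. Assumption* (i) *of Theorem 4.1 holds in each of the following cases:*

(a) *there are $k\in I$, $x_0\in L_{g_k}(\bar x)$ and $\delta>0$ such that $x_0+z\in L_{g_i}(\bar x)$ whenever $i\in I\setminus\{k\}$, $z\in M$ and $\|z\|\le\delta$;*

(b) *$X$ is complete, the sets $L_{g_i}(\bar x)$, $i\in I$, are closed, and $M^I\subseteq\mathbb R_+\big(\Delta-\prod_{i\in I}L_{g_i}(\bar x)\big)$.*

*If one of these holds with $M=X$, and* (ii) *holds, then a solution $\bar x$ satisfies*
$$\partial^{\circledast}f(\bar x)\cap\Big(-\sum_{i\in I}\partial^\nu g_i(\bar x)\Big)\ne\{0\}.\tag{11}$$

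**Proof.** In case (a), the vector $y:=t(x_0-\bar x)-z_k$, with $t:=2\max_i\|z_i\|/\delta$, satisfies (9) for a constant $\gamma$ independent of $z$.

In case (b), consider $\Phi(x):=\{z\in M^I:x+z_i\in L_{g_i}(\bar x)\text{ for all }i\in I\}$. This multifunction between Banach spaces has a closed convex graph and an absorbing range, and $0\in\Phi(\bar x)$. By the Robinson–Ursescu theorem [18], it maps the unit ball about $\bar x$ onto a neighborhood of $0$ in $M^I$. Scaling gives (9).

For $M=X$ we have $q=0$, so $r=1$ and (10) is (11). □

Relation (11) is the conclusion of [10, Theorem 4.1]. For $M=X$, case (b) is the Attouch–Brézis condition of that theorem, and case (a) is its Slater condition in the interior-point form used in its proof. In the next example (11) is false, but Theorem 4.1 applies.

**Example 4.3** Let $\theta(t):=te^{-1/t}$ for $t>0$ and $\theta(t):=0$ for $t\le0$. This function is convex, nondecreasing and $C^\infty$. Let $Y$ be a Hilbert space, $a\in Y$ a unit vector, $X=\mathbb R\times Y$, $\bar x=0$, and
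$$f(t,y)=\langle a,y\rangle,\qquad g_1(t,y)=-t,\qquad g_2(t,y)=t+\theta(\|y-a\|-1).$$
The feasible set is $\{0\}\times\{y:\|y-a\|\le1\}$, and $\bar x$ is a solution. The cones $\partial^\nu g_1(\bar x)$ and $\partial^\nu g_2(\bar x)$ are generated by $(-1,0)$ and $(1,0)$, so (11) fails. Corollary 4.2(a) applies with $M=\{0\}\times Y$ and $x_0=(0,a)$, and gives $r\le2$. Indeed, (10) holds with
$$u_0=(0,a),\qquad U_1=\big((-1,0),(0,0)\big),\qquad U_2=\big((1,0),(0,-a)\big).$$

**Remark 4.4** Assumption (i) cannot simply be deleted in infinite dimensions. Take closed subspaces $S_1,S_2$ of a Hilbert space with $S_1\cap S_2=\{0\}$ and $S_1^\perp+S_2^\perp$ not closed, and let $g_i:=\operatorname{dist}(\cdot,S_i)$. Every term of a string in $\partial_r^\nu g_i(0)$ lies in $S_i^\perp$. So (10) fails for every $r$ when $f$ is a continuous linear functional outside $S_1^\perp+S_2^\perp$.

When $L_f^<(\bar x)$ is not open, a characterization of solutions is obtained by giving the objective a full string. Put $I_0:=I\cup\{0\}$ and $K_0:=K_f$, and let $\Delta_0$ be the diagonal of $X^{I_0}$.

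**Theorem 4.5** *Assume that $Q_0:=\prod_{i\in I_0}K_i-\Delta_0$ contains $M^{I_0}$ for a closed subspace $M$ of finite codimension $q$. This is automatic, with $M=\{0\}$, if $\dim X=q$. Then $\bar x$ solves* (8) *if and only if there are*
$$r\le\sigma(q,m)\le\tfrac12q(q+1),$$
*$U_0\in\partial_r^*f(\bar x)$ and $U_i\in\partial_r^\nu g_i(\bar x)$, $i\in I$, such that*
$$U_0+\sum_{i\in I}U_i=0.\tag{12}$$

**Proof.** If (12) holds and $x\in C\cap L_f^<(\bar x)$, then $\sum_{i\in I_0}U_i(x-\bar x)$ is zero and has negative sign, which is impossible.

Conversely, let $\bar x$ be a solution and apply Lemma 2.2 to $Q_0$. As before, we get strings $V_i$, $i\in I_0$, with zero sum and with terms in $M^\perp$, such that $\operatorname{sgn}V_ix\le0$ on $K_i$.

Let $a\in K_f\setminus\{0\}$. If $-a^{(0)}\in Q_0$, some $y\in K_C$ satisfies $y-a\in K_f$. Then $y$ is a nonzero element of $K_f\cap K_C$, contrary to (2). So $a^{(0)}\notin-Q_0$, and $\operatorname{sgn}V_0a<0$. Lemma 2.3, applied to these $m+1$ strings, completes the proof. □

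For $m=1$ and $M=\{0\}$, this is the known lexicographic separation of two convex sets [14]. We finish by showing that none of the bounds can be lowered.

**Theorem 4.6** *Let $q,m\ge1$.*

(i) *There is a problem* (8) *in $\mathbb R^{q+1}$ with a linear objective and $m$ convex $C^\infty$ constraints, active at the solution $0$ and regular along a line, for which* (10) *requires $r\ge1+\sigma(q,m-1)$.*

(ii) *There is a problem* (8) *in $\mathbb R^q$ with a quasiconvex objective satisfying* (H) *and $m$ convex $C^\infty$ constraints, active at the solution $0$, for which* (12) *requires $r\ge\sigma(q,m)$.*

**Proof.** For a string $B=(b^1,\dots,b^\ell)$, define
$$h_\ell:=b^\ell,\qquad h_j:=b^j+\theta\circ h_{j+1}\quad(j<\ell),\qquad g_B:=h_1,$$
with $\theta$ as in Example 4.3. The function $g_B$ is convex and $C^\infty$, and $g_B(0)=0$. We claim that
$$\mathbb R_+\{g_B\le0\}=\{x:\operatorname{sgn}Bx\le0\}.\tag{13}$$
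If $h_j(x)\le0$, then $\langle b^j,x\rangle\le0$, and for $j<\ell$ equality forces $h_{j+1}(x)\le0$. This gives one inclusion. For the other, $Bx=0$ implies $g_B(x)=0$. If the first nonzero coordinate of $Bx$ is $\langle b^j,x\rangle<0$, then $h_j(tx)=t\langle b^j,x\rangle+o(t)<0$ for small $t>0$, and $h_l(tx)=0$ for $l<j$. This proves (13).

(i) Let $e_1,\dots,e_{q+1}$ be the coordinate functionals and $f:=-e_{q+1}$. For $m=1$ take $g_1:=e_{q+1}$. For $m>q+1$ the bound is the same as for $m=q+1$, and we may add constraints that vanish identically. So let $2\le m\le q+1$ and $s:=q-m+2$. As constraints, take the functions $g_B$ for the $m$ strings
$$B_*:=(-e_1,\dots,-e_q),\qquad B_s:=(e_1,\dots,e_s,e_{s+1}),$$
$$B_k:=(-e_k,e_1,\dots,e_{k-1},e_{k+1})\qquad(s<k\le q).$$

Suppose that all these strings have nonpositive sign at $x$. The first two give $x_1=\dots=x_s=0$ and $x_{s+1}\le0$. Then, successively for $k=s+1,\dots,q$, the string $B_*$ gives $x_k=0$ and $B_k$ gives $x_{k+1}\le0$. So $K_C$ is the ray $\{x_1=\dots=x_q=0,\ x_{q+1}\le0\}$, and $0$ is a solution. The constraints are regular along the last axis: in (9), take for $y$ the point of this ray with norm $\max_i\|z_i\|$.

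Add the string $B_0:=(-e_{q+1})$ and follow the greedy sequence. At move $j\le s$, the next terms of $B_*$ and $B_s$ are $-e_j$ and $e_j$. All other next terms have the form $-e_l$ with $l>s$. So exactly $B_*$ and $B_s$ move.

Then, for $k=s+1,\dots,q$ in turn, there is a stage of $k$ moves. At its start,
$$W=\operatorname{span}\{e_1,\dots,e_{k-1}\},$$
and the next terms of $B_*,B_{k-1},B_k$ are $-e_k,e_k,-e_k$. All other next terms have the form $-e_l$ with $l>k$. Exactly these three strings move, which finishes $B_{k-1}$ and adds $e_k$ to $W$. During the following $k-1$ moves, $B_k$ passes through $e_1,\dots,e_{k-1}$. No other string can move, since every other next term has the form $-e_l$ with $l>k$. At the end of the stage the next term of $B_k$ is $e_{k+1}$.

Thus $B_0$ does not move during the first
$$s+(s+1)+\dots+q=\sigma(q,m-1)$$
moves. In (10), $u_0$ is a positive multiple of $-e_{q+1}$. By (13), Lemma 2.4 applies to $(0,\dots,0,u_0)$ and the $U_i$. It shows that $B_0$ has moved after $r$ greedy moves. Hence $r\ge1+\sigma(q,m-1)$.

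(ii) As in (i), we may assume $m\le q$. Take the strings $B_*,B_s,\dots,B_q$ with $s:=q-m+1$. Delete the term $e_{q+1}$ from $B_q$ and work in $\mathbb R^q$. The terms of the shortened string $B_q'$ form a basis of the dual space. Let $f(x):=\operatorname{sgn}B_q'x$, and use the other $m$ strings for the constraints. The function $f$ is quasiconvex and satisfies (H) at $0$. By the computation in (i), the $m+1$ strings all have nonpositive sign only at $0$. So $0$ is a solution.

The greedy moves are as in (i), and $B_q'$ is finished only at move $s+\dots+q=\sigma(q,m)$. For every $x\ne0$, one of $x$ and $-x$ lies in $L_f^<(0)$. So a string $U_0\in\partial_r^*f(0)$ has trivial kernel, and its terms span the dual space. If (12) holds, Lemma 2.4 shows that $B_q'$ is finished after $r$ greedy moves. Hence $r\ge\sigma(q,m)$. □

Taking $q=d-1$ in part (i) shows that $1+\sigma(d-1,m-1)$ is also the exact worst-case length in the finite dimensional assertion of Theorem 4.1. For $m\ge d$ this number is $1+d(d-1)/2$.
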